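# How White Must the Data Be for Weight Decay to Lower the Rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

On whitened data, an optimal linear network loses its neurons one after another as the weight decay grows. We ask how far from white the data can be before more weight decay can *raise* the rank of the optimal layers, and we answer up to constant factors at every depth. Let $k$ be the smaller of the input and output dimensions, and let $\kappa$ be the condition number of the input covariance. For two layers, the largest value of $\kappa-1$ that guarantees a monotone rank for all labels has order $\sqrt{\log\log k/\log k}$. For every fixed depth of three or more, it has order $1/k$. Hence no condition number above one is safe in all dimensions, and a third layer makes the tolerance exponentially smaller. We also locate the rank transitions of two-layer networks on arbitrary data between the singular values of the input–output correlation matrix and their running geometric means.

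## 1 Introduction

Weight decay is widely viewed as a way to control the rank of a neural network. Linear networks make this view precise, because weight decay on $L$ layers amounts to a Schatten-$2/L$ penalty on their product (Wang et al., 2023; Kamber & Parhi, 2026). Using convex duality, Ergen & Pilanci (2021, Remark 2.1 and Theorem 3.6) described the optimal neurons as singular vectors associated with a dual solution, and concluded that the regularization parameter $\beta$ sets the rank of each hidden layer. Their Figure 2 shows a descending staircase, with steps at the singular values of $Y^TX$. Recent work treats such steps as phase transitions (Ladewig et al., 2026; Chakravarty et al., 2026).

For exactly whitened data, the staircase follows from a closed form, since the optimum thresholds the singular values of $X^TY$ (Yuan et al., 2007; Kamber & Parhi, 2026). Arbitrary data can be handled for one output (Ziyin et al., 2022), but then the rank is at most one. On the other hand, the support of the Lasso need not be monotone (Efron et al., 2004), and nuclear norm regularization with general linear measurements contains the Lasso (Bach, 2008). That embedding does not apply to linear networks, whose data act on only one side of the weight matrix.

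None of these results covers the experiment of Ergen and Pilanci, in which the data are random and therefore only approximately white. We ask how much whiteness the staircase needs. To our knowledge, no quantitative answer was known at any depth.

### 1.1 Our contributions

- For two layers, we prove that every singular value of the optimum decreases with $\beta$ when $\kappa-1\le c\sqrt{\log\log k/\log k}$. We also prove that this order is optimal, including the iterated logarithm (Theorems 3.1 and 3.2).
- For every depth $L\ge3$, we prove that the corresponding threshold has order $1/k$ (Theorems 4.1 and 4.2).
- For two layers and arbitrary data, we determine exactly which ranks are compatible with given $\beta$ and given singular values of $X^TY$ (Theorem 2.1).

**Table 1.** Settings in which the optimal rank is monotone in $\beta$.

| | Data | Depth | Outputs |
|---|---|---|---|
| Yuan et al. (2007) | $\kappa=1$ | $2$ | any |
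| Kamber & Parhi (2026) | $\kappa=1$ | any | any |
| Ziyin et al. (2022) | arbitrary | any | one |
| **This paper** | $\kappa-1\lesssim\sqrt{\log\log k/\log k}$ (sharp) | $2$ | any |
| **This paper** | $\kappa-1\lesssim_L 1/k$ (sharp) | $\ge3$ | any |

### 1.2 Overview of our results

**Notation:** We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{S_q}$ for the Frobenius, operator, nuclear and Schatten-$q$ norms. Singular values $\sigma_i(\cdot)$ are listed in decreasing order and extended by zeros. The entrywise product is $\circ$, and $\operatorname{sym}$ and $\operatorname{skew}$ give the symmetric and antisymmetric parts of a matrix. A symmetric matrix splits spectrally into positive and negative parts as $T=T_+-T_-$.

Given $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times K}$, consider
$$\min_{W_1,\dots,W_L}\ \frac12\|XW_1\cdots W_L-Y\|_F^2+\frac\beta2\sum_{l=1}^L\|W_l\|_F^2,$$
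with hidden widths at least $\min(d,K)$. Put $\Sigma=X^TX$, $B=X^TY$ and $p=2/L$. It is known (see Kamber & Parhi, 2026, Section 2) that the optimal products $W=W_1\cdots W_L$ are exactly the minimizers of
$$F_\beta(W)=\frac12\langle W,\Sigma W\rangle-\langle B,W\rangle+\beta\mathcal R(W),\qquad \mathcal R(W)=\frac1p\sum_i\sigma_i(W)^p, \tag{1}$$
and that every optimal layer has the same rank as $W$. The parallel architecture of Ergen and Pilanci also leads to (1), with one branch for each singular value.

The columns of a minimizer lie in the row space of $X$, since otherwise projecting them would lower $\mathcal R$. We restrict to that space, so $\Sigma\succ0$, and we write $\kappa(\Sigma)$ for the condition number. Every pair $(\Sigma,B)$ with $\Sigma\succ0$ arises, from $X=\Sigma^{1/2}$ and $Y=\Sigma^{-1/2}B$. We therefore call such a pair a dataset.

**Definition 1.** A dataset is *monotone at depth $L$* if $\operatorname{rank}W\ge\operatorname{rank}W'$ whenever $W$ minimizes $F_\beta$, $W'$ minimizes $F_{\beta'}$ and $0<\beta<\beta'$. Let $\kappa_L(k)$ be the supremum of those $\kappa$ for which every dataset with $\min(d,K)\le k$ and $\kappa(\Sigma)\le\kappa$ is monotone at depth $L$.

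**Theorem 1.1.** *For $k\ge3$,*
$$\kappa_2(k)-1\asymp\sqrt{\frac{\log\log k}{\log k}},\qquad\qquad \kappa_L(k)-1\asymp\frac1k\quad(L\ge3).$$
*The implied constants are absolute in the first statement and depend only on $L$ in the second.*

Multiplying $\Sigma$ by a positive scalar only rescales $W$ and $\beta$. Hence, whenever $\kappa(\Sigma)\le\kappa$, we may assume
$$\Sigma=I+E,\qquad \|E\|_2\le\varepsilon=\frac{\kappa-1}{\kappa+1}.$$
Theorem 1.1 combines the results of Sections 3 and 4. All proofs are in the Appendix.

## 2 Warmup: Locating the steps of the staircase

For $L=2$, problem (1) is strictly convex. Its minimizer $W(\beta)$ is characterized by the existence of a matrix $Z$ with
$$B=\Sigma W+\beta Z,\qquad \|Z\|_2\le1,\qquad \langle Z,W\rangle=\|W\|_*. \tag{2}$$
In terms of the dual variable $\Lambda$ of Ergen and Pilanci, $\beta Z=X^T\Lambda$.

**Theorem 2.1.** *Let $L=2$, $\sigma_i=\sigma_i(B)$ and $r=\operatorname{rank}W(\beta)\ge1$. Then*
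$$\sigma_{r+1}\le\beta<(\sigma_1\cdots\sigma_r)^{1/r}. \tag{3}$$
*Conversely, every choice of $\beta$, $r$ and singular values satisfying (3) is realized by some dataset. If $\kappa(\Sigma)\le\kappa$, then also*
$$\beta<\frac{1+\kappa}{2\sqrt\kappa}\,\sigma_r=\frac{\sigma_r}{\sqrt{1-\varepsilon^2}} .$$

Thus the steps need not be at the singular values, but on nearly white data they miss them by a relative error of only $O(\varepsilon^2)$. The theorem does not say that the staircase descends. The following example, which can be checked by hand, shows that some assumption is needed for that.

**Example 2.1.** Let
$$W=\begin{bmatrix}648&0\\-81&0\\324&0\end{bmatrix},\quad Z=\frac19\begin{bmatrix}8&4\\-1&0\\4&-8\end{bmatrix},\quad W'=\begin{bmatrix}400&18\\18&2\\0&0\end{bmatrix},\quad Z'=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}.$$
Both pairs satisfy the last two conditions in (2). For $D=W-W'$ and $R=18Z'-9Z$,
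$$R^TD=\begin{bmatrix}1085&-182\\-182&36\end{bmatrix}\succ0 .$$
Let $\Sigma$ be $R(R^TD)^{-1}R^T$ plus the orthogonal projector onto $\ker D^T$. Then $\Sigma\succ0$ and $\Sigma D=R$, so we can set $B=\Sigma W+9Z=\Sigma W'+18Z'$. The optimal rank is one at $\beta=9$ and two at $\beta=18$.

## 3 Two-layer linear networks

Let $\mathcal S_\beta$ replace each singular value $\nu$ of a matrix by $(\nu-\beta)_+$. With $N=W+\beta Z$, the conditions (2) are equivalent to
$$W=\mathcal S_\beta(N),\qquad N+E\,\mathcal S_\beta(N)=B. \tag{4}$$
On white data $N=B$ is constant, and the threshold $\beta$ passes each singular value once. In general $N$ moves with $\beta$, and the rank rises when a singular value of $N$ overtakes the threshold.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge3$, $\min(d,K)\le k$ and $\|E\|_2\le c\sqrt{\log\log k/\log k}$. Then, for every $B$,*
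$$\sigma_i(W(\beta))=(\nu_i(\beta)-\beta)_+,$$
*where each $\nu_i$ is $\frac12$-Lipschitz. In particular, the dataset is monotone at depth two.*

The difficulty is that thresholding is not Lipschitz in the operator norm uniformly in the dimension (Kato, 1973). In $S_q$, its Lipschitz constant has order $q$, so a direct perturbation argument allows only $q\approx1/\varepsilon$. We remove the first-order effect of $E$ exactly by a congruence, which allows $q\approx1/\varepsilon^2$. The singular values of $N$ then move at speed $O(\varepsilon k^{O(\varepsilon^2)})$. The next result shows that the exponent $\varepsilon^2$ cannot be improved.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every $0<\eta\le1/26$, some dataset with*
$$\|E\|_2\le13\eta,\qquad d=K\le\eta^{-C/\eta^2}$$
*is not monotone at depth two.*

For large $k$, take $\eta$ to be a sufficiently large constant multiple of $\sqrt{\log\log k/\log k}$. Then $\eta^{-C/\eta^2}\le k$ and $\kappa(\Sigma)\le1+52\eta$. Example 2.1 covers the finitely many remaining values of $k$. Together with Theorem 3.1, this proves the first half of Theorem 1.1.

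## 4 Deep linear networks

For $L\ge3$, neurons appear and disappear at a positive size. This creates a new way for the rank to rise: many neurons can be exchanged for many others in a single jump.

**Theorem 4.1.** *For every $L\ge3$ there is $c_L>0$ such that every dataset with $\min(d,K)\le k$ and $\|E\|_2\le c_L/k$ is monotone at depth $L$.*

**Theorem 4.2.** *Let $L\ge3$, $m\ge1$ and $\kappa>(1+1/m)^{L-1}$. There are a dataset with $d=K=2m+1$ and $\kappa(\Sigma)\le\kappa$, and parameters $\beta<\beta'$, such that every minimizer of $F_\beta$ has rank $m$ and every minimizer of $F_{\beta'}$ has rank $m+1$.*

The construction has two groups of neurons that cannot be used together. The $m+1$ neurons of one group read directions of slightly higher variance, so their total penalty is smaller than that of the $m$ neurons of the other group. Stronger weight decay then selects the larger group. Taking $m=\lfloor(k-1)/2\rfloor$ completes the proof of Theorem 1.1.

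**Corollary 4.1.** *Let $X$ have independent standard Gaussian entries, and let $k=\min(d,K)\ge3$. Suppose that $n\ge Cd\log k/\log\log k$ if $L=2$, or that $n\ge C_L\,dk^2$ if $L\ge3$, with sufficiently large constants. Then, with probability at least $1-2e^{-d/2}$, the rank is monotone simultaneously for all label matrices.*

Indeed, with this probability all singular values of $X$ lie within $2\sqrt d$ of $\sqrt n$ (Davidson & Szarek, 2001), so Theorems 3.1 and 4.1 apply.

## 5 Concluding remarks

We determined how well conditioned the data must be for weight decay to lower the optimal rank monotonically. Two-layer networks tolerate an almost constant departure from whiteness, whereas deeper networks tolerate a departure only of order $1/k$.

These thresholds are worst-case statements about global minimizers of linear networks under squared loss. The two-layer datasets in Theorem 3.2 have very large dimension, and we do not claim that the sample sizes in Corollary 4.1 are necessary. The exact dependence of the deep threshold on $L$ remains open, as does the corresponding question for ReLU networks.

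## References

Bach, F. Consistency of trace norm minimization. *JMLR*, 2008.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Candès, E., Sing-Long, C., and Trzasko, J. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.*, 2013.

Caspers, M., Montgomery-Smith, S., Potapov, D., and Sukochev, F. The best constants for operator Lipschitz functions on Schatten classes. *J. Funct. Anal.*, 2014.

Chakravarty, J., Jain, D., Kourkoulou, I., and Maloney, A. Landau theory of regularized neural networks: critical exponents and initialization. arXiv:2612.27377, 2026.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Davies, E. B. Lipschitz continuity of functions of operators in the Schatten classes. *J. London Math. Soc.*, 1988.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. Least angle regression. *Ann. Statist.*, 2004.

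Ergen, T. and Pilanci, M. Revealing the structure of deep neural networks via convex duality. *ICML*, 2021.

Horn, A. On the eigenvalues of a matrix with prescribed singular values. *Proc. AMS*, 1954.

Kamber, A. and Parhi, R. On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness. arXiv:2603.27072, 2026.

Kato, T. Continuity of the map $S\mapsto|S|$ for linear operators. *Proc. Japan Acad.*, 1973.

Ladewig, B., Ersoy, I. T., and Wiesner, K. Cascading through the hierarchy: regularizer-induced feature detection as phase transitions in deep linear neural networks. arXiv:2608.06597, 2026.

Nesterov, Y. and Todd, M. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 1997.

Wang, Y., Ergen, T., and Pilanci, M. Parallel deep neural networks have zero duality gap. *ICLR*, 2023.

Yuan, M., Ekici, A., Lu, Z., and Monteiro, R. Dimension reduction and coefficient estimation in multivariate linear regression. *J. R. Stat. Soc. B*, 2007.

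Ziyin, L., Li, B., and Meng, X. Exact solutions of a deep linear network. *NeurIPS*, 2022.

## A Appendix

### A.1 Proof of Theorem 2.1

By (2), $B$ is within operator distance $\beta$ of the rank-$r$ matrix $\Sigma W$. Hence $\sigma_{r+1}\le\beta$.

Let $W=UDV^T$ be the compact SVD and put $A=U^T\Sigma U$. Since $U^TZV=I$,
$$U^TBV=\beta I+AD .$$
The eigenvalues of $AD$ are positive. Therefore $\beta^r<\det(U^TBV)\le\sigma_1\cdots\sigma_r$, which proves (3).

The condition number of $A$ is at most $\kappa$. For a unit vector $v$, the Cauchy–Schwarz and Kantorovich inequalities give
$$\|A^{-1}v\|_2\,\|(\beta I+AD)v\|_2\ge\beta v^TA^{-1}v+v^TDv>\beta\frac{2\sqrt\kappa}{1+\kappa}\|A^{-1}v\|_2 .$$
Since $\sigma_r\ge\sigma_r(U^TBV)$, this proves the bound involving $\kappa$.

For the converse, we first find $A,P\succ0$ such that $\beta I+AP$ has singular values $\sigma_1,\dots,\sigma_r$. If these values are all equal, take $A=I$ and $P=(\sigma_1-\beta)I$.

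Otherwise, choose distinct numbers $\lambda_1>\dots>\lambda_r>\beta$ close to their geometric mean, with $\prod_{i\le j}\lambda_i\le\prod_{i\le j}\sigma_i$ for all $j$ and equality at $j=r$. Under these conditions, some real matrix has eigenvalues $\lambda_i$ and singular values $\sigma_i$ (Horn, 1954). Write it as $\beta I+S\Delta S^{-1}$ with $\Delta$ positive and diagonal, and take $A=SS^T$ and $P=S^{-T}\Delta S^{-1}$.

Finally, (2) holds with $\Sigma=A\oplus I$, $W=P\oplus0$, $Z=I\oplus\operatorname{diag}(\sigma_i/\beta)_{i>r}$ and $B=\Sigma W+\beta Z$. ∎

### A.2 Derivatives of thresholding

The map $\mathcal S_\beta$ is nonexpansive in the Frobenius norm and Lipschitz in $\beta$. For $\|E\|_2\le\frac12$, equation (4) therefore has a unique solution $N$, which is Lipschitz in $(\beta,B)$.

Let $N=\operatorname{diag}(\nu_i)$ be square, with $0\le\nu_i\ne\beta$, and put $w_i=(\nu_i-\beta)_+$. If $\beta$ moves at unit speed and $N$ has velocity $\dot N$, then $W=\mathcal S_\beta(N)$ has velocity
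$$\dot W=\Gamma\circ(\operatorname{sym}\dot N-I)+\Theta\circ\operatorname{skew}\dot N,\qquad \Gamma_{ij}=\frac{w_i-w_j}{\nu_i-\nu_j},\quad \Theta_{ij}=\frac{w_i+w_j}{\nu_i+\nu_j}. \tag{5}$$
Here $\Gamma_{ij}=\mathbf 1[w_i>0]$ if $\nu_i=\nu_j$, and $\Theta_{ij}=0$ if $\nu_i=\nu_j=0$. All entries of $\Gamma$ and $\Theta$ lie in $[0,1]$. This is the Daleckii–Krein formula (Bhatia, 1997, Chapter V) applied to the symmetric dilation of $N$; see also Candès et al. (2013).

For an invertible symmetric $T$, let $\mathcal D_T$ be the derivative of $T\mapsto T_+$. The same formula gives $\mathcal D_T(H)=\Gamma\circ H$ when $T=\operatorname{diag}(\nu_i-\beta)$.

We use the following theorem of Caspers et al. (2014); see also Davies (1988). There is an absolute constant $C_0\ge1$ such that $\|f(S)-f(T)\|_{S_q}\le C_0q\|S-T\|_{S_q}$ for all $2\le q<\infty$, all symmetric $S,T$ and all $1$-Lipschitz $f:\mathbb R\to\mathbb R$. In particular, for symmetric $H$,
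$$\|\mathcal D_T(H)\|_{S_q}\le C_0q\|H\|_{S_q}. \tag{6}$$

**Lemma A.1.** *For every matrix $H$ and every $q\ge1$, $\|\Theta\circ H\|_{S_q}\le6\|H\|_{S_q}$.*

*Proof.* Normalize $\beta=1$. Entrywise multiplication by $(a_ib_j)_{ij}$ has norm at most $\max_i|a_i|\max_j|b_j|$ on $S_q$. If $\nu_i,\nu_j>1$, then
$$\Theta_{ij}=1-2\int_0^\infty e^{-t\nu_i}e^{-t\nu_j}\,dt,$$
so this block contributes at most $2$. If $\nu_i>1>\nu_j$, then
$$\Theta_{ij}=\sum_{t\ge0}\frac{\nu_i-1}{(\nu_i+1)^{t+1}}(1-\nu_j)^t,$$
so this block and its transpose each contribute at most $\sum_t2^{-t}=2$. The remaining block is zero. ∎

The next lemma differentiates the scaling invariance of semidefinite complementarity, familiar from interior-point methods (Nesterov & Todd, 1997).

**Lemma A.2.** *Let $T$ be symmetric and invertible, $H$ symmetric, $P=\mathcal D_T(H)$ and $M\succ0$. There is an invertible symmetric $T'$, with as many positive eigenvalues as $T$, such that*
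$$M^{1/2}PM^{1/2}=\mathcal D_{T'}\big(M^{-1/2}(MPM-P+H)M^{-1/2}\big).$$

*Proof.* For symmetric $S$, put $S'=M^{1/2}S_+M^{1/2}-M^{-1/2}S_-M^{-1/2}$. The two terms are positive semidefinite and their product is zero. Hence $(S')_+=M^{1/2}S_+M^{1/2}$, and $S'$ has the same inertia as $S$. Differentiate this identity along $S=T+tH$ at $t=0$, where $S_+$ and $S_-$ have derivatives $P$ and $P-H$. ∎

### A.3 Proof of Theorem 3.1

Put $\varepsilon=c\sqrt{\log\log k/\log k}$, so that $\varepsilon\le c$, and let $\nu_i(\beta)=\sigma_i(N(\beta))$.

**Reduction to differentiable points.** For fixed $\beta$, the matrices $N$ that have $\beta$ as a singular value form a null set. Its image under the Lipschitz map $N\mapsto N+E\mathcal S_\beta(N)$ is also null. By Fubini's theorem, for almost every $B$, almost every $\beta$ differs from all $\nu_i(\beta)$.

The conclusion of the theorem is preserved under limits in $B$. It therefore suffices to prove $|\dot\nu_i|\le\frac12$ at those $\beta$ that differ from all $\nu_i(\beta)$ and at which $N$ and all $\nu_i$ are differentiable.

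Fix such a $\beta$. Pad the matrices in (4) with zeros to make them square, and choose orthonormal bases in which $N(\beta)=\operatorname{diag}(\nu_i)$. The matrix $E$ remains symmetric. Equation (5) holds, and $\dot N=-E\dot W$.

**A bound on $\dot W$.** Let $q=1/(112C_0\varepsilon^2)$. For small $c$ we have $q\ge2$ and $\varepsilon\le1/24$. Write $\dot W=P+A$ with $P$ symmetric and $A$ antisymmetric. Lemma A.1 gives
$$\|A\|_{S_q}\le6\varepsilon\|\dot W\|_{S_q}. \tag{7}$$
Moreover, $P=\mathcal D_T(H)$, where $T=\operatorname{diag}(\nu_i-\beta)$ has at most $k$ positive eigenvalues and
$$H=-I-\tfrac12(EP+PE)-\tfrac12(EA-AE).$$
With $M=I+E/2$, the term $\frac12(EP+PE)$ cancels:
$$MPM-P+H=-I+Q,\qquad Q=\tfrac14EPE-\tfrac12(EA-AE).$$
By (7), $\|Q\|_{S_q}\le7\varepsilon^2\|\dot W\|_{S_q}$. Lemma A.2 now gives
$$M^{1/2}PM^{1/2}=-\mathcal D_{T'}(I)+\mathcal D_{T'}(I-M^{-1})+\mathcal D_{T'}(M^{-1/2}QM^{-1/2}).$$

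The matrix $\mathcal D_{T'}(I)$ is the positive spectral projector $\Pi$ of $T'$, which has rank at most $k$. The map $\mathcal D_{T'}$ annihilates every matrix of the form $(I-\Pi)S(I-\Pi)$. In the middle term we may thus replace $S=I-M^{-1}$ by the symmetric matrix $\Pi S+(I-\Pi)S\Pi$. Since $\|S\|_2\le\varepsilon$, the replacement has $S_q$ norm at most $2\varepsilon k^{1/q}$.

Using (6) and $\|M^{-1}\|_2\le2$, we obtain
$$\|P\|_{S_q}\le2k^{1/q}(1+2C_0q\varepsilon)+28C_0q\varepsilon^2\|\dot W\|_{S_q}.$$
The last coefficient equals $\frac14$, and the coefficient in (7) is at most $\frac14$. Hence
$$\|\dot W\|_{S_q}\le4k^{1/q}\Big(1+\frac1{56\varepsilon}\Big)\le\frac{k^{1/q}}\varepsilon,\qquad\text{and so}\qquad \|\dot N\|_2\le k^{1/q}.$$

**The speed of a singular value.** Entrywise multiplication by $\Gamma$ or $\Theta$ does not increase the length of any column. By (5), $\|\dot We_i\|_2\le1+2\|\dot N\|_2$. Consequently,
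$$|\dot N_{ii}|=|e_i^TE\dot We_i|\le3\varepsilon k^{1/q}.$$
The singular bases were arbitrary, so this bounds $|u^T\dot Nv|$ for every pair $(u,v)$ of corresponding singular vectors of $N$. If $\nu_i>0$, first-order perturbation theory gives $\dot\nu_i=u^T\dot Nv$ for one such pair. If $\nu_i=0$, then $\nu_i$ is at a minimum and $\dot\nu_i=0$.

Finally, choose $c$ so that also $112C_0c^2\le\frac14$ and $c\le\frac16$. Then $k^{1/q}\le(\log k)^{1/4}$, and
$$|\dot\nu_i|\le3c\,\frac{(\log\log k)^{1/2}}{(\log k)^{1/4}}\le3c\le\frac12 .\qquad∎$$

### A.4 Proof of Theorem 3.2

Split $3m$ coordinates into three blocks of size $m$. Let $\Gamma_0$ be the symmetric zero–one matrix whose ones fill blocks $(1,1)$ and $(1,2)$, the strictly lower triangular part of block $(1,3)$, and the transposed positions. If $\|E\|_2\le\frac12$, then
$$\Xi=I-\operatorname{sym}\big(E(\Gamma_0\circ\Xi)\big) \tag{8}$$
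has a unique symmetric solution, because its right side is a $\frac12$-contraction in the Frobenius norm.

**Lemma A.3.** *If the block $\Xi_{22}$ of this solution is not positive semidefinite, then $(I+E,B)$ fails to be monotone at depth two for some $B$.*

*Proof.* We use the classical device of spacing a spectrum geometrically, so that divided differences become a triangular truncation (cf. Davies, 1988). For small $\delta>0$, let $N_0$ be diagonal with blocks
$$\big(1+\delta^{2(m-a)+2}\big)_{a=1}^m,\qquad (1)_{a=1}^m,\qquad \big(1-\delta^{2(m-a)+1}\big)_{a=1}^m .$$
Put $B=N_0+E\mathcal S_1(N_0)$. Then $N(1)=N_0$ and $\operatorname{rank}W(1)=m$.

Suppose that this dataset is monotone. For $\beta$ slightly above $1$, $W(\beta)$ is then obtained by subtracting $\beta$ from the $m$ largest singular values of $N(\beta)$ and deleting the others. This operation is smooth near $(1,N_0)$, because there is a gap after the $m$-th singular value. Its derivative is given by (5), with $w_i=0$ on blocks 2 and 3.

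Since $N$ is Lipschitz, its difference quotients converge to some $H$ along a sequence $\beta\downarrow1$. The limit satisfies
$$H=-E\dot W,\qquad \dot W=\Gamma\circ(\operatorname{sym}H-I)+\Theta\circ\operatorname{skew}H. \tag{9}$$
For a unit vector $v$ in block 2, we have $v^T(N-W)v\le\beta$, with equality at $\beta=1$. Since $\dot W_{22}=0$, it follows that $v^THv\le1$. Thus $(I-\operatorname{sym}H)_{22}\succeq0$.

Equation (9) is also a fixed point equation for a $\frac12$-contraction, so its solution is continuous in $(\Gamma,\Theta)$. Entry $(a,b)$ of block $(1,3)$ of $\Gamma$ is $1/(1+\delta^{2(a-b)-1})$. As $\delta\to0$, we therefore have $\Gamma\to\Gamma_0$ and $\Theta\to0$, and hence $I-\operatorname{sym}H\to\Xi$. For small $\delta$ this contradicts the assumption on $\Xi_{22}$. ∎

It remains to construct $E$. We solve an analogue of (8) exactly for functions on the circle, and then pass to finite Toeplitz matrices.

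**A polynomial with values in a narrow sector.** Let $\gamma=\frac2\pi\arctan\eta^2$ and $J=\lceil2(12/\eta^2)^{1/\gamma}\rceil$. Let $h=x+iy$ be the $J$-th Fejér mean of $(1-e^{i\theta})^{-\gamma}$. Its Fourier coefficients lie in $[0,1]$ and are supported on $\{0,\dots,J\}$, with constant term one.

The values of $(1-e^{i\theta})^{-\gamma}$ lie in the convex sector $|\arg z|\le\pi\gamma/2$, and the Fejér kernel is nonnegative. Hence $|y|\le\eta^2x$. Also, $(J+1)h(0)$ is the coefficient of $z^J$ in $(1-z)^{-\gamma-2}$. Using $1+\gamma/t\ge(1+1/t)^\gamma$, we get
$$x(0)=\prod_{t=2}^{J+1}\Big(1+\frac\gamma t\Big)\ge\Big(\frac{J+2}2\Big)^\gamma\ge\frac{12}{\eta^2}. \tag{10}$$

**An exact solution on the circle.** Define
$$f=h-1,\qquad g=1+\eta x,\qquad a=\frac\eta2(f-g),\qquad \mu=\frac{\eta g}{1+x},$$
and the Hermitian matrix functions
$$\mathcal P=\begin{bmatrix}g&a&f\\\bar a&0&0\\\bar f&0&0\end{bmatrix},\qquad \mathcal E=\begin{bmatrix}e_{11}&\eta&e_{13}\\\eta&-e_{11}&-\eta\\\bar e_{13}&-\eta&e_{33}\end{bmatrix},$$
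where
$$e_{11}=\frac{\eta^2}2+\frac{g-g^2+4y^2+\mu|f|^2}{g^2},\qquad e_{13}=-\frac{\eta^2}2-\frac{4iy+\mu f}g,\qquad e_{33}=\mu+\frac{\eta^2}2-e_{11}.$$
For $\mathcal X=I-\frac12(\mathcal E\mathcal P+\mathcal P\mathcal E)$, substitution gives
$$\begin{aligned}
\mathcal X_{11}&=1-e_{11}g-\eta\operatorname{Re}a-\operatorname{Re}(e_{13}\bar f)=g,\\
\mathcal X_{12}&=-\tfrac\eta2(g-f)=a,\\
\mathcal X_{13}&=-\tfrac12\big((e_{11}+e_{33})f+ge_{13}-\eta a\big)=2iy=f-\bar f,\\
\mathcal X_{22}&=1-\eta\operatorname{Re}a=1+\eta^2-\tfrac12\eta^2(1-\eta)x .
\end{aligned} \tag{11}$$

Next we bound $\mathcal E$. We have $g\ge1$, $0<\mu\le\eta$, $|y|\le\eta g$ and $|f|\le\sqrt{1+\eta^4}\,(1+x)$. Moreover,
$$\frac{|g-g^2+\mu|f|^2|}{g^2}=\frac{\eta\,|1-3x+y^2|}{g(1+x)}\le3\eta+\eta^4 .$$
It follows that $|e_{11}|\le4\eta$ and $|e_{13}|,|e_{33}|\le6\eta$. Absolute row sums then give $\|\mathcal E(\theta)\|_2\le13\eta\le\frac12$.

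**Finite matrices.** For a function $\phi$ on the circle, let $T_m(\phi)=(\hat\phi(i-j))_{i,j=1}^m$. Apply $T_m$ to matrix functions entry by entry. All the functions above satisfy $\phi(-\theta)=\overline{\phi(\theta)}$, so these matrices are real. Set $E=T_m(\mathcal E)$. This matrix is symmetric, and $\|E\|_2\le13\eta$ because it is a compression of multiplication by $\mathcal E$.

The function $f$ has only positive frequencies. Thus $T_m(f)$ is the strictly lower triangular part of $T_m(f-\bar f)$, and (11) yields
$$T_m(\mathcal P)=\Gamma_0\circ T_m(\mathcal X).$$

Since $\mathcal P$ has degree at most $J$, the matrices $T_m(\mathcal E)T_m(\mathcal P)$ and $T_m(\mathcal E\mathcal P)$ differ in at most $6J$ columns. Each has operator norm at most $\frac12\sup_\theta\|\mathcal P\|_2$. Their Frobenius distance is therefore at most
$$\rho=\sqrt{6J}\,\sup_\theta\|\mathcal P\|_2=O(J^{3/2}),$$
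which does not depend on $m$. So $T_m(\mathcal X)$ satisfies (8) with error at most $\rho$, and contraction gives
$$\|\Xi-T_m(\mathcal X)\|_F\le2\rho. \tag{12}$$

Take $m=2J(\lfloor4\rho^2\rfloor+1)$ and divide block 2 into intervals of length $2J$. Let $v$ be the normalized indicator of one interval. Since $\hat x\ge0$,
$$v^TT_m(x)v=\sum_{|t|\le J}\hat x(t)\Big(1-\frac{|t|}{2J}\Big)\ge\frac{x(0)}2 .$$
By (10) and (11), $v^TT_m(\mathcal X_{22})v\le1+\eta^2-3(1-\eta)\le-1$.

There are more than $4\rho^2$ such vectors, and they are orthonormal. Hence $\Xi_{22}\succeq0$ would contradict (12), and Lemma A.3 applies. The dimension is $3m=O(J^4)$, and $\log J=O(\eta^{-2}\log(1/\eta))$. ∎

### A.5 Proofs for deep linear networks

Let $L\ge3$, so that $p<1$. Rescaling $W$ and $B$ by $\beta^{-1/(2-p)}$ reduces any single value of $\beta$ to $\beta=1$. For a compact SVD $W=\sum_jw_ju_jv_j^T$, the objective separates:
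$$F_1(W)=\sum_jw_j\Big(\frac12(u_j^T\Sigma u_j)w_j+\frac1pw_j^{p-1}-u_j^TBv_j\Big). \tag{13}$$
For $s>0$, let $b(s)=\min_{w>0}\big(\frac12sw+\frac1pw^{p-1}\big)$, and let $\omega(s)$ be the unique minimizer. Differentiation gives
$$\omega(s)=\Big(\frac{L-2}s\Big)^{1/(2-p)},\qquad b(s)=s\,\omega(s)+\omega(s)^{p-1}=b(1)\,s^{(L-2)/(2L-2)}.$$

**Lemma A.4.** *Let $W=\sum_jw_ju_jv_j^T$ minimize $F_1$. Then $w_j\ge\omega(\|\Sigma\|_2)$ for all $j$, and*
$$B-\Sigma W=\sum_jw_j^{p-1}u_jv_j^T+G_\perp,$$
*where $u_j^TG_\perp=0$, $G_\perp v_j=0$ and $\|G_\perp\|_2\le b(\|\Sigma\|_2)$.*

*Proof.* Each summand of (13) is nonpositive and stationary in $w_j$. Eliminating $u_j^TBv_j$ from these two conditions gives $(u_j^T\Sigma u_j)w_j^{2-p}\ge L-2$, which is the first claim.

On the manifold of matrices of fixed rank, $\mathcal R$ is smooth, with gradient $\sum_jw_j^{p-1}u_jv_j^T$. Stationarity on this manifold gives the decomposition.

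If $G_\perp\ne0$, let $(u,v)$ be its top singular pair. Adding $wuv^T$ to $W$ adds one summand to (13), with $u^TBv=\|G_\perp\|_2$. That summand cannot be negative for any $w>0$, so $\|G_\perp\|_2\le b(u^T\Sigma u)$. ∎

In particular, for fixed $\Sigma$ and for $\beta$ bounded away from zero, the nonzero singular values of minimizers are bounded below. *A convergent sequence of such minimizers therefore eventually has the rank of its limit.* Also, minimizers stay bounded when $B$ does, because $\Sigma\succ0$ and $F_\beta(0)=0$.

**Proof of Theorem 4.1.** Suppose that $W$ and $W'$ are minimizers at $\beta<\beta'$, with $\operatorname{rank}W<\operatorname{rank}W'$. Adding their optimality inequalities gives $\mathcal R(W)\ge\mathcal R(W')$.

Choose a minimizer at the midpoint of $[\beta,\beta']$, keep a half-interval across which the rank still rises, and repeat. Passing to convergent subsequences yields two minimizers at the *same* parameter, which we rescale to one. We again call them $W$ and $W'$. They satisfy
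$$r=\operatorname{rank}W<\operatorname{rank}W',\qquad \mathcal R(W)\ge\mathcal R(W'). \tag{14}$$

Let $\varepsilon=\|E\|_2$ be small, and let all implied constants depend only on $L$. Put $\phi(w)=w+w^{p-1}$. Since $\omega(1)\ge1$ and $\phi'\ge p$ on $[1,\infty)$, we have $\phi'\ge p/2$ on $[\omega(1+\varepsilon),\infty)$. On this half-line, $w^p$ is therefore a Lipschitz function of $\phi(w)$.

Let $G=B-\Sigma W$. Lemma A.4 gives $\|G\|_2=O(1)$, so the matrix
$$W+G=\Sigma^{-1}B+(I-\Sigma^{-1})G$$
is within $O(\varepsilon)$ of $\Sigma^{-1}B$ in operator norm. By the same lemma, its singular values consist of the numbers $\phi(w_j)\ge b(1)-O(\varepsilon)$ and of further values that are at most $b(1)+O(\varepsilon)$. With the $w_j$ in decreasing order, it follows that
$$\phi(w_j)=\sigma_j(\Sigma^{-1}B)+O(\varepsilon)\qquad(j\le r).$$
The same estimate holds for $W'$. Hence $|w_j^p-(w_j')^p|=O(\varepsilon)$ for $j\le r$. Since $W'$ has at least one more nonzero singular value,
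$$\mathcal R(W')-\mathcal R(W)\ge\tfrac1p\,\omega(1+\varepsilon)^p-O(k\varepsilon).$$
For $\varepsilon\le c_L/k$ with $c_L$ small, this is positive, contradicting (14). ∎

**Proof of Theorem 4.2.** Split $k=2m+1$ indices into a group $\mathcal A$ of size $m$ and a group $\mathcal B$ of size $m+1$. Choose distinct $s_i\in(1,\kappa)$, close to $1$ on $\mathcal A$ and close to $\kappa$ on $\mathcal B$. The numbers $\pi_i=\omega(s_i)^p/p$ are proportional to $s_i^{-1/(L-1)}$. By the assumption on $\kappa$, we can arrange that some $\lambda$ satisfies
$$\frac{m+1}m<\lambda<\frac{\min_{\mathcal A}\pi_i}{\max_{\mathcal B}\pi_i}. \tag{15}$$

*Step 1: the dataset.* The function $\psi=b^2$ has a strictly negative second derivative. Let $\ell_s$ be its tangent line at $s$. Put $s_{ii}=s_i$, and for $i\ne j$ let $s_{ij}$ be the point at which $\ell_{s_i}$ and $\ell_{s_j}$ agree.

Let $Q$ have unit diagonal, with $Q_{ij}=\delta$ when $i$ and $j$ lie in different groups, and zeros elsewhere. For small $\delta>0$, the columns $u_i$ of $Q^{1/2}$ form a basis of unit vectors with Gram matrix $Q$. Define symmetric matrices $\Sigma$ and $M$ by
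$$u_i^T\Sigma u_j=s_{ij}Q_{ij},\qquad u_i^TMu_j=\ell_{s_i}(s_{ij})Q_{ij}.$$
As $\delta\to0$, they tend to $\operatorname{diag}(s_i)$ and $\operatorname{diag}(\psi(s_i))$. For small $\delta$, the spectrum of $\Sigma$ thus lies in $(1,\kappa)$ and $M\succ0$. Set $B=M^{1/2}$.

*Step 2: the minimizers at $\beta=1$.* Let $u=\sum_i\xi_iu_i$ be a unit vector and let $s=u^T\Sigma u$. Since $\ell_s$ is affine,
$$b(s)^2-\|Bu\|_2^2=u^T(\ell_s(\Sigma)-M)u=\sum_{i,j}\xi_i\xi_jQ_{ij}\Delta_{ij}(s),$$
where $\Delta_{ij}(s)=\ell_s(s_{ij})-\ell_{s_i}(s_{ij})$.

On $[1,\kappa]$, strong concavity gives $\Delta_{ii}(s)\ge c_1(s-s_i)^2$. For $i\ne j$, the smooth function $\Delta_{ij}$ vanishes at $s_i$ and at $s_j$, so $|\Delta_{ij}(s)|\le C_1|s-s_i||s-s_j|$. The positive constants $c_1$ and $C_1$ do not depend on $\delta$. Taking $\delta\le c_1/(2kC_1)$, we get
$$b(s)^2-\|Bu\|_2^2\ge\frac{c_1}2\sum_i\xi_i^2(s-s_i)^2 .$$
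Thus $\|Bu\|_2\le b(u^T\Sigma u)$. Since the $s_i$ are distinct, equality holds exactly when $u=\pm u_i$ for some $i$.

By (13), $F_1\ge0$. Equality holds exactly when every term in the SVD of $W$ is one of
$$P_i=\omega(s_i)\,u_iv_i^T,\qquad v_i=Bu_i/\|Bu_i\|_2 .$$
Within each group, the $u_i$ are orthogonal, and so are the $v_i$. Vectors $u_i$ from different groups are not orthogonal, so they cannot occur in the same SVD. The minimizers of $F_1$ are therefore exactly the sums $\sum_{i\in\mathcal I}P_i$ with $\mathcal I\subseteq\mathcal A$ or $\mathcal I\subseteq\mathcal B$.

*Step 3: breaking the ties.* The $P_i$ are linearly independent. Choose $\dot B$ with $\langle\dot B,P_i\rangle=\lambda$ on $\mathcal A$ and $\langle\dot B,P_i\rangle=1$ on $\mathcal B$. For the dataset $(\Sigma,B+t\dot B)$ and the parameter $1+t\tau$, where $\tau\ge0$, the objective is
$$F_1+t\Phi_\tau,\qquad \Phi_\tau(W)=\tau\mathcal R(W)-\langle\dot B,W\rangle .$$
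If $W_t$ is a minimizer and $F_1(W^\circ)=0$, then $F_1(W_t)+t\Phi_\tau(W_t)\le t\Phi_\tau(W^\circ)$. Since $F_1\ge0$, every accumulation point of $W_t$ as $t\downarrow0$ minimizes $\Phi_\tau$ among the sums found in Step 2.

On those sums, an index $i\in\mathcal A$ contributes $\tau\pi_i-\lambda$ to $\Phi_\tau$, and an index $i\in\mathcal B$ contributes $\tau\pi_i-1$.

- For $\tau=0$, the unique best sum has $\mathcal I=\mathcal A$, because $m\lambda>m+1$.
- By (15), there is $\tau'$ with $\lambda/\min_{\mathcal A}\pi_i<\tau'<1/\max_{\mathcal B}\pi_i$. At $\tau'$, the contributions are positive on $\mathcal A$ and negative on $\mathcal B$, so the unique best sum has $\mathcal I=\mathcal B$.

Ranks are preserved in these limits. Hence, for sufficiently small $t>0$, every minimizer at $\beta=1$ has rank $m$, and every minimizer at $\beta'=1+t\tau'$ has rank $m+1$. ∎
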